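# Universal Imitation without Interventions

Claude

*Autonomous unpublished manuscript*

An agent that samples its actions from a sequence model, and then conditions on them, treats its own guesses as data. The standard remedy is to record actions as causal interventions, and Ortega's theory of universal imitation is built on this rule. This paper shows that a universal prior does not need it. Suppose that each token of a stream is written either by a computable stochastic teacher or, with probability at most $\rho<1$, by Solomonoff's predictor, which conditions on every token and never learns who wrote it. We prove that the total expected KL divergence from the teacher is finite. This holds for every universal prior, every $\rho<1$, and every way of choosing the probabilities from the past. We also prove that any fixed average accuracy is reached after a number of steps nearly linear in the teacher's description length. Interventions still affect the size of the guarantee: lowering the teacher's prior weight by $C$ bits costs an intervening agent $O(C)$ mistakes, and can cost a conditioning agent $2^{\Omega(C)}$. The proofs use the enumerability of the prior, and we show that dominance alone does not suffice.

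Keywords: Solomonoff induction, universal imitation, self-delusion, model collapse.

## 1. Introduction

Ortega [12] proposes imitation as a foundation for universal artificial intelligence. An agent and a world write into one stream, and a random gate decides which of them fills each action slot. The agent acts by sampling from a universal mixture. Its total expected divergence from what the world would have written is finite.

The construction depends on an update rule: the mixture is reweighted only by tokens that the world wrote. The argument for this rule is persuasive. An action sampled by the agent carries no information about the world, yet conditioning on it favors the hypotheses that proposed it. The action then becomes more likely to recur. This feedback is called *self-delusion* [14], and it is closely related to *model collapse*, in which a generative model is trained on its own output [15].

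**The question.** That argument shows that conditioning distorts the posterior. It leaves open whether the distortion lasts. The answer matters because ordinary sequence models condition on their whole context, and because the authorship of data is often unknown. If an ideal inductor writes 99% of its own data and cannot tell which part, does it still learn the source of the rest?

**Why the classical argument fails.** Solomonoff's theorem [16] requires the mixture to dominate the law of the data. Here that law is built from the mixture's own conditionals, which are not computable. Dominating the teacher does not help directly, since the data do not follow the teacher. If the teacher is deterministic, the agent's first mistake sends the posterior weight of the true hypothesis to zero forever.

We replace the true hypothesis by a family of *followers*: hypotheses that account for the stream up to some point and obey the teacher afterwards. Prediction errors push a power of their posterior weight upward. Because the prior is enumerable, it contains enough followers to keep that weight from becoming too small.

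**Contributions.** Write $\mu$ for the teacher, $K(\mu)$ for its prefix complexity, and $r=\rho/(1-\rho)$.

- **Finite divergence:** For every $\eta>0$, the conditioning agent has total expected KL divergence $O(2^{(r+\eta)K(\mu)})$. Against a deterministic teacher it makes finitely many mistakes (Theorem 4, Corollary 5).
- **Nearly linear sample complexity:** Its average squared Hellinger error over $n$ steps is $O\big((K(\mu)/n)^{(1-\rho)^2/3}\log^6 n\big)$ (Theorem 7).
- **The value of interventions:** Some universal priors make conditioning exponentially worse than intervening (Theorem 8). Some non-enumerable priors dominate every computable hypothesis and yet allow permanent delusion (Proposition 9).

## 2. Setup and the Universal Prior

**Tokens.** The token set $\mathcal X$ is $\mathbb N$ or a finite initial segment of it containing $0$ and $1$. We write $\epsilon$ for the empty string, $g\sqsubseteq h$ when $g$ is a prefix of $h$, and $g^-$ for $g$ without its last token. Logarithms are natural unless a base is shown.

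**Semimeasures and rules.** A *semimeasure* is a function $N:\mathcal X^*\to[0,1]$ with $N(h)\ge\sum_bN(hb)$. We put $N(b\mid h)=N(hb)/N(h)$. A *measure* is a nonnegative function satisfying this relation with equality, and its *mass* is its value at $\epsilon$.

A *rule* $\nu$ assigns to every $h$ a sub-probability vector $\nu(\cdot\mid h)$. For $g\sqsubseteq h$, let $\nu(g\to h)$ be the product of its one-step values from $g$ to $h$. Fix a standard effective listing $(\nu_p)$ of the lower-semicomputable rules, and let $K(\nu)\ge1$ be the least prefix complexity of an index of $\nu$. A *teacher* is a computable rule $\mu$ whose values sum to one at every $h$.

An *enumerable mixture* is the limit $A$ of a nondecreasing, uniformly computable sequence of measures of mass at most one. Let $K(A)$ be the least prefix complexity of a program for such a sequence.

**Definition 1 (Universal prior).** A lower-semicomputable semimeasure $M$ is *universal* if there is $c_M>0$ such that $M\ge c_M2^{-K(A)}A$ for every enumerable mixture $A$.

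A universal $M$ is positive on all strings. We fix a computable sequence $M_1\le M_2\le\cdots$ of finitely supported rational semimeasures converging to it.

**Examples.** The Solomonoff–Levin semimeasure is universal for every reference machine [9]. So is the mixture $\sum_pw(p)\nu_p$ of [12], when $w$ is lower semicomputable and at least a constant multiple of $2^{-K(p)}$. To see this, add $2^{-j}$ times a fixed computable probability measure of full support to the $j$-th increment of $A$. This bounds $A$ by $\sum_j\delta_jQ_j$, where the $Q_j$ have uniformly computable rules, the $\delta_j$ are computable, and $\sum_j\delta_j\le2$. The coding theorem [9] gives the claim. Both examples remain universal when tokens are written into a symbol stream by a computable prefix-free code.

**Divergences.** For a probability vector $\mu$ and a sub-probability vector $m$, put

$$\mathrm{KL}(\mu\|m)=\sum_b\mu(b)\log\frac{\mu(b)}{m(b)},\qquad \mathrm{Hel}(\mu,m)=2-2\sum_b\sqrt{\mu(b)m(b)}.$$

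The second quantity equals $\sum_b(\sqrt{\mu(b)}-\sqrt{m(b)})^2+1-\sum_bm(b)$. It is the squared Hellinger distance when the missing mass of $m$ counts as an extra outcome. With the same convention, $\mathrm{TV}^2\le\mathrm{Hel}\le\mathrm{KL}$.

## 3. Evidential Interaction Systems

We keep the random gate of [12] and remove the distinction between actions and observations from the agent's update.

**Definition 2 (Evidential system).** Fix a positive semimeasure $M$, a teacher $\mu$, and $\rho\in(0,1)$. An *evidential system* is a token process $X_1,X_2,\dots$ adapted to a filtration $(\mathcal F_t)$, with $\mathcal F_{t-1}$-measurable gate probabilities $\rho_t\in[0,\rho]$, such that

$$\Pr(X_t=b\mid\mathcal F_{t-1})\ \ge\ (1-\rho_t)\,\mu(b\mid X_{<t})+\rho_t\,M(b\mid X_{<t})\qquad\text{for all }b. \tag{1}$$

Thus the agent writes with probability $\rho_t$, and the teacher writes otherwise. We measure the agent's error by

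$$D_t=\mathrm{KL}\big(\mu(\cdot\mid X_{<t})\,\|\,M(\cdot\mid X_{<t})\big),\qquad \mathrm{Hel}_t=\mathrm{Hel}\big(\mu(\cdot\mid X_{<t}),M(\cdot\mid X_{<t})\big).$$

### 3.1. Remarks on the model

**The gate.** The probabilities $\rho_t$ may depend on past tokens, past gate outcomes, and hidden randomness. They need not be computable. Prompts and world responses are steps with $\rho_t=0$. At an action slot, $\mu(\cdot\mid X_{<t})$ is the law of the counterfactual action of [12].

**Missing mass.** Inequality (1) allows the missing mass of $M$ to go anywhere, so it covers the normalized predictor. If the agent instead halts on that mass, we let it write an arbitrary token and continue. This only increases the sums in our upper bounds.

**The intervening agent.** Ortega's agent predicts with a mixture $\xi_t$ whose weights are updated only at teacher-written steps. If the teacher has prior weight $w(\mu)$, his Theorem 3 gives, in our notation,

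$$\sum_t\mathbb E\big[\rho_t\,\mathrm{KL}(\mu(\cdot\mid X_{<t})\,\|\,\xi_t)\big]\ \le\ r\log\frac1{w(\mu)}. \tag{2}$$

That agent must know who wrote each past token. The evidential agent sees only the tokens.

## 4. Universal Imitation by Conditioning

In Sections 4.1–4.3, $M$ is universal and $(X_t)$ is an evidential system.

### 4.1. The drift lemma

The logarithm of a follower's posterior weight can drift downward, since the agent's tokens reward hypotheses that resemble the agent. But every power of that weight with exponent above $\rho$ drifts upward.

**Lemma 1 (Drift).** *Let $0\le s\le\rho<\alpha<1$ and $\Gamma=(3/(1-\rho))^{1/\alpha}$. Let $\mu,P$ be probability vectors and $m$ a positive sub-probability vector with $P\ge(1-s)\mu+sm$. Then*

$$\sum_bP(b)\Big(\frac{\mu(b)}{m(b)}\Big)^{\alpha}\ \ge\ 1+(\alpha-\rho)\,\mathrm{KL}(\mu\|m), \tag{3}$$

$$\sum_bP(b)\min\Big\{\frac{\mu(b)}{m(b)},\Gamma\Big\}^{\alpha}\ \ge\ 1+(\alpha-\rho)\,\mathrm{Hel}(\mu,m). \tag{4}$$

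*Proof.* Fix $b$ with $\mu(b)>0$ and put $z=m(b)/\mu(b)$. The weighted AM–GM inequality gives $P(b)\ge\mu(b)z^s$. Hence

$$P(b)z^{-\alpha}\ \ge\ \mu(b)\big[1-(\alpha-s)\log z\big]\ \ge\ \mu(b)\big[1+2(\alpha-s)(1-\sqrt z)\big].$$

Summing the first inequality gives (3). If $1/z>\Gamma$, the term of (4) is at least $(1-\rho)\mu(b)\Gamma^\alpha=3\mu(b)$, which also exceeds the last expression. Summing gives (4). □

### 4.2. From drift to finite divergence

The drift is proportional to a power of the followers' weight, so we need a lower bound on that weight. Starting a new follower at every step gives a bound of roughly $1/t$, which is too weak for a finite total. We will obtain a bound that deteriorates only when the agent errs.

For a semimeasure $N$, define its *envelope*

$$N^\mu(h)=\max_{g\sqsubseteq h}N(g)\,\mu(g\to h).$$

Define the *record size* at $g\ne\epsilon$ and the *record count* of $h$ by

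$$d_N(g)=1-\frac{N^\mu(g^-)\,\mu(g^-\to g)}{N^\mu(g)},\qquad \chi_N(h)=\sum_{g\sqsubseteq h}d_N(g).$$

Here $d_N(\epsilon)=1$, and $d_N(g)=0$ when the denominator vanishes. We have $0\le d_N\le1$, and $d_N(g)>0$ implies $N^\mu(g)=N(g)$. A record occurs when $N$ achieves a new largest lead over the teacher. It counts for at most one, however large the jump.

#### 4.2.1. The savings lemma

The natural plan is to start a follower at each record. The difficulty is that records appear and disappear as $M$ is enumerated, while weight given to a follower cannot be withdrawn. The next lemma shows that these revisions cost only a constant factor.

**Lemma 2 (Savings).** *There are a constant $C_M\ge1$ and, for every teacher $\mu$, a function $F$ on $\mathcal X^*$ such that, with $\kappa=C_M2^{K(\mu)}$,*

$$F(hb)\ge F(h)\,\mu(b\mid h),\qquad \frac1{32\,\chi_M(h)\log_2^2(2\chi_M(h))}\ \le\ \frac{F(h)}{M(h)}\ \le\ \kappa .$$

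*Proof. Envelopes lie below measures.* By induction on $h$,

$$N^\mu(h)=\sum_{g\sqsubseteq h}d_N(g)N(g)\,\mu(g\to h).$$

Let $\mu_g$ be the probability measure that writes $g$ and then follows $\mu$. For finitely supported $N$, define the measure $\widehat N=\sum_gd_N(g)N(g)\mu_g$. Then $\widehat N\ge N^\mu$, with equality on all sufficiently long strings. Since $N^\mu$ is monotone in $N$, so is $\widehat N$.

*Comparison along a path.* If $0<N'\le N$ on the prefixes of $h$, then

$$\sum_{g\sqsubseteq h}d_N(g)\,\frac{N'(g)}{N(g)}\ \le\ 2\chi_{N'}(h). \tag{5}$$

To prove this, let $\psi(g)=N'^\mu(g)/N^\mu(g)$, and put $\psi(\epsilon^-)=0$. The definitions give $\psi(g)(1-d_{N'}(g))=\psi(g^-)(1-d_N(g))$, that is,

$$\psi(g)-\psi(g^-)=\psi(g)d_{N'}(g)-\psi(g^-)d_N(g).$$

Summing along the path and using $0\le\psi\le1$ gives $\sum_g\psi(g^-)d_N(g)\le\chi_{N'}(h)$. The identity also gives $\psi(g)\le\psi(g^-)+d_{N'}(g)$. Hence $\sum_g\psi(g)d_N(g)\le2\chi_{N'}(h)$. Whenever $d_N(g)>0$ we have $\psi(g)\ge N'(g)/N(g)$, and (5) follows.

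*Freezing the enumeration.* Fix an integer $k\ge1$. For each $j$, compute a prefix-closed subset $G_j$ of the support of $M_j$ that contains every string of the support with $\chi_{M_j}\le k$, and none with $\chi_{M_j}>k+1$. This is possible because $\chi_{M_j}$ is computable on the support and nondecreasing along paths.

Given $J$, let $j(h)$ be the last $j\le J$ with $h\in G_j$. Set $N_{k,J}(h)=M_{j(h)}(h)$, or $0$ if there is no such $j$. Write $N=N_{k,J}$. Prefix closure gives $j(g)\ge j(h)$ for $g\sqsubseteq h$. Therefore $N$ is a semimeasure, and $M_{j(h)}\le N$ on the prefixes of $h$.

*The mass of $\widehat N$.* Let $a(h)=N(h)-\sum_bN(hb)\ge0$, so that $N(g)=\sum_{h\sqsupseteq g}a(h)$. All sums in this step range over the support of $N$.

Fix $g$ and $j$. The strings $h\sqsupseteq g$ with $j(h)\le j$ form a set closed under extension. Its minimal elements form an antichain on which $N\le M_j$. So the total $a$-weight of this set is at most $M_j(g)$. Consequently

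$$\sum_{h\sqsupseteq g}a(h)M_{j(h)}(g)\ \ge\sum_{\substack{h,h'\sqsupseteq g\\ j(h')\le j(h)}}a(h)a(h')\ \ge\ \tfrac12N(g)^2.$$

Combining this with (5), the mass of $\widehat N$ is

$$\sum_gd_N(g)N(g)\ \le\ 2\sum_ha(h)\sum_{g\sqsubseteq h}d_N(g)\frac{M_{j(h)}(g)}{N(g)}\ \le\ 4(k+1)\ \le\ 8k.$$

*Summing over $k$.* The semimeasures $N_{k,J}$ increase with $J$. Define

$$F=\sum_{i\ge1}\frac{\sup_JN_{2^i,J}^\mu}{16\,i^22^i},\qquad A=\sum_{i\ge1}\frac{\sup_J\widehat N_{2^i,J}}{16\,i^22^i}.$$

Then $A$ is an enumerable mixture with $K(A)\le K(\mu)+O(1)$, where the constant depends on $M$. Hence $F\le A\le\kappa M$. The inequality $F(hb)\ge F(h)\mu(b\mid h)$ holds for every envelope, and so for $F$.

Finally, choose $i$ with $\chi_M(h)<2^i\le2\chi_M(h)$, and take $k=2^i$. Since $M$ is positive, $\chi_{M_j}(h)\to\chi_M(h)$. Thus $h\in G_j$ for all large $j$, and $N_{k,J}(h)\to M(h)$. The $i$-th term of $F$ gives the lower bound. □

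#### 4.2.2. Records are paid for by divergence

A predictor can gain a lead over the teacher only by disagreeing with it. Write $\chi_n=\chi_M(X_{\le n})$ and $L_n=\sum_{t\le n}D_t$.

**Lemma 3 (Records).** *For all $n$, $\ \mathbb E\chi_n\le2+8\,\mathbb EL_n$.*

*Proof.* Let $V_t=M(X_{\le t})/M^\mu(X_{\le t})\in(0,1]$. Condition on $\mathcal F_{t-1}$. Let $\mu,m,P$ be the next-token vectors of the teacher, of $M$, and of the process, and put $V=V_{t-1}$.

If $X_t=b$ and $y=Vm(b)/\mu(b)\in(0,\infty]$, then $V_t=\min\{1,y\}$ and $\chi_t-\chi_{t-1}=(1-1/y)_+$. So the increment of $\chi_t+V_t$ is $f(b)=G(y)-G(V)$, where $G(y)=y$ for $y\le1$ and $G(y)=2-1/y$ for $y\ge1$.

Since $G(y)\le y$, we have $\sum_b\mu(b)f(b)\le0$. Since $G$ is 1-Lipschitz with values in $[0,2]$,

$$|f(b)|\ \le\ \min\Big\{\Big|\frac{m(b)}{\mu(b)}-1\Big|,2\Big\}\ \le\ \frac{4\,|m(b)-\mu(b)|}{m(b)+\mu(b)}.$$

By (1), $P=\mu+\rho_t(m-\mu)+e$, where $e\ge0$ has total at most $1-\sum_bm(b)$. Therefore

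$$\sum_bP(b)f(b)\ \le\ 4\sum_b\frac{(m(b)-\mu(b))^2}{m(b)+\mu(b)}+2\Big(1-\sum_bm(b)\Big)\ \le\ 8\,\mathrm{Hel}_t\ \le\ 8D_t.$$

Sum over $t$ and use $\chi_0+V_0=2$. □

#### 4.2.3. Universal bound on divergence

The first two lemmas bound the divergence by a sublinear power of the record count. The third bounds the record count by the divergence. Together they force both to be finite.

**Theorem 4 (Universal imitation without interventions).** *For every $\rho\in(0,1)$ and $\eta>0$ there is a constant $C_{\rho,\eta}$ such that every evidential system with a universal prior $M$ satisfies*

$$\sum_{t\ge1}\mathbb E[D_t]\ \le\ C_{\rho,\eta}\,\big(C_M2^{K(\mu)}\big)^{r+\eta}.$$

*Proof.* Choose $\rho<\alpha<\beta<1$ with $\alpha/(1-\beta)\le r+\eta$. Let $W_t=F(X_{\le t})/M(X_{\le t})$ and $Z_t=W_{t-1}^\alpha D_t$. By Lemma 2,

$$W_t\ \ge\ W_{t-1}\,\frac{\mu(X_t\mid X_{<t})}{M(X_t\mid X_{<t})}.$$

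So (3) gives $\mathbb E[W_t^\alpha\mid\mathcal F_{t-1}]\ge W_{t-1}^\alpha+(\alpha-\rho)Z_t$. Since $W_t\le\kappa$, telescoping yields

$$\mathbb E\Big[\sum_{s\ge t}Z_s\ \Big|\ \mathcal F_{t-1}\Big]\ \le\ z:=\frac{\kappa^\alpha}{\alpha-\rho}.$$

Put $Z=\sum_tZ_t$. For an integer $p\ge1$ we have $Z^p\le p!\sum_{t_1\le\dots\le t_p}Z_{t_1}\cdots Z_{t_p}$. Each $Z_t$ is $\mathcal F_{t-1}$-measurable, so we may sum out $t_p,t_{p-1},\dots$ in turn. This gives the classical energy inequality $\mathbb EZ^p\le p!\,z^p$.

Below, $C$ denotes constants depending only on $\rho,\alpha,\beta$. The lower bound in Lemma 2 gives $W_{t-1}^{-\alpha}\le C\chi_n^\beta$ for $t\le n$. Hence $L_n\le CZ\chi_n^\beta$. In particular $\mathbb EL_n$ is finite, because $\chi_n\le n+1$. By Hölder's inequality and Lemma 3,

$$\mathbb EL_n\ \le\ C\,\|Z\|_{1/(1-\beta)}\,(\mathbb E\chi_n)^\beta\ \le\ C\kappa^\alpha\,(2+8\,\mathbb EL_n)^\beta.$$

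Thus $\mathbb EL_n\le C\kappa^{\alpha/(1-\beta)}$ for all $n$. Let $n\to\infty$. □

**Corollary 5 (Finite mistakes).** *For each $\varepsilon>0$, the number of steps at which $M(\cdot\mid X_{<t})$ and $\mu(\cdot\mid X_{<t})$ differ by more than $\varepsilon$ in total variation has finite expectation. If the teacher is deterministic whenever $\rho_t>0$, the number of tokens that the agent writes incorrectly has finite expectation. Both numbers are then finite almost surely.*

*Proof.* The first number is at most $\varepsilon^{-2}\sum_tD_t$. If the teacher's token is $b$, then (1) bounds the conditional probability of a mistake by $\rho_t(1-M(b\mid X_{<t}))\le\rho D_t$. □

### 4.3. Sample complexity

The constant in Theorem 4 is exponential in $K(\mu)$. We now show that the time needed to become accurate is nearly linear in $K(\mu)$.

#### 4.3.1. Local dominance

Dominance says that a computable rule cannot beat $M$ by much on an initial segment. The next lemma says that, on every string, it also rarely beats $M$ by much on a short window. For a rule $\nu$ and a window length $B$, let

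$$S_\nu(h)=\sum_{g\sqsubseteq h,\ |g|\ge|h|-B}M(g)\,\nu(g\to h).$$

Then $S_\nu(h)/M(h)$ is the sum of the likelihood ratios of $\nu$ to $M$ over the windows of length at most $B$ that end at $h$.

**Lemma 6 (Local dominance).** *There is a constant $C$, depending only on $M$, such that for all $n\ge2$, $B\ge1$, $\lambda>0$, $x\in\mathcal X^n$, and lower-semicomputable rules $\nu$,*

$$\#\{1\le t\le n:\ S_\nu(x_{\le t})>\lambda M(x_{\le t})\}\ \le\ C\Big(\frac{nB\log^6n}{\lambda}+\sqrt{nBK(\nu)\log n}\Big).$$

*Proof. Reduction.* Let $n\ge4$ and $B,K,\zeta\in[1,n]$ be powers of two. Put

$$T=C_0\big(nB\log n/\zeta+\sqrt{nBK\log n}\big)$$

for a large absolute constant $C_0$. We will enumerate, uniformly in these parameters, a measure $A$ on $\mathcal X^n$ of mass at most one such that

$$\#\{t:\ S_\nu(x_{\le t})>\zeta A(x_{\le t})\}\le T\qquad\text{for all }x\in\mathcal X^n\text{ and all }\nu\text{ with }K(\nu)\le K. \tag{6}$$

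This suffices. Extend strings by zeros, and mix these measures with weights proportional to $\log^{-5}n$. There are $O(\log^3n)$ parameter choices for each $n$, so the weights are summable. Universality gives $M\ge cA/\log^5n$. Now round $n$, $B$ and $K(\nu)$ up to powers of two, and let $\zeta$ be the largest power of two not exceeding $\min\{n,c\lambda/\log^5n\}$. If a parameter falls outside $[1,n]$, or if $BK\log n>n$, the lemma's bound is at least $n$ for large $C$. Otherwise it follows from (6).

We may assume $BK\log n\le n$ in proving (6), since otherwise $T\ge n$.

*Construction.* Start with $A=0$. A *request* is a triple $(x,p,\delta)$ with $x\in\mathcal X^n$, $K(p)\le K$, and rational $\delta\in(0,\frac12]$. Examine each request infinitely often, using increasingly accurate lower approximations of $S_{\nu_p}$. Whenever we can verify that

$$A(x_{\le t})+\delta<S_{\nu_p}(x_{\le t})/\zeta\quad\text{for more than }T\text{ values of }t,$$

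we *grant* the request by adding mass $\delta$ at $x$.

We claim that the total mass stays below $\frac12$. Then the limit satisfies (6), because a violation would cause one request to be granted infinitely often.

*A random grant.* Suppose instead that the first finitely many grants $(x^j,p_j,\delta_j)$ have total mass $\sigma\in[\frac12,1]$. Draw $J$ with $\Pr(J=j)=\delta_j/\sigma$. Within this proof, put $X=x^J$, $\Theta=p_J$, $S_\Theta=S_{\nu_\Theta}$, and

$$P(h)=\Pr(h\sqsubseteq X),\qquad A_j(h)=\Pr(J\le j,\ h\sqsubseteq X).$$

The event $E_t=\{A_J(X_{\le t})\le2S_\Theta(X_{\le t})/\zeta\}$ always holds for more than $T$ values of $t$. We will reach a contradiction by proving $\sum_t\Pr(E_t)\le T$.

We use the following fact repeatedly:

$$\Pr\big(h\sqsubseteq X,\ A_J(h)\le y\big)\ \le\ y. \tag{7}$$

Indeed, if the event is nonempty, its probability is $A_j(h)$ for the last index $j$ in it.

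*Levels.* Define

$$\ell_t=\min\Big\{\log_2n,\ \Big\lfloor\log_2\frac{P(X_{\le t})}{A_J(X_{\le t})}\Big\rfloor\Big\},\qquad O_t=(X_{\le t},\ell_1,\dots,\ell_t).$$

By (7), $\Pr(\ell_t=\log_2n)\le1/n$. Among the indices $j$ with a given value of $X_{\le t}$, each of $\ell_1,\dots,\ell_t$ is monotone in $j$. So $O_t$ divides these indices into at most $1+n\log_2n\le n^2$ consecutive groups. In particular, the conditional entropy satisfies $H(O_t\mid X_{\le t})\le2\log n$.

Divide time into blocks of length $L=\lceil\sqrt{nB\log n/K}\,\rceil$, the last possibly shorter. Note that $B\le L\le n$. For a block $(u,v]$, put $O=O_u$, and let $\Delta=I(\Theta;O_v\mid O_u)$ be the conditional mutual information. By the chain rule, the values of $\Delta$ over all blocks sum to at most $H(\Theta)\le K$.

Let $j_O$ be the last index compatible with $O$, and put $A^O=A_{j_O}$. For $t\ge u$ and each $h$ compatible with $O$,

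$$\Pr\big(A_J(h)\le y\mid O,\ X_{\le t}=h\big)\ \le\ y/A^O(h). \tag{8}$$

To see this, first condition on $\{J\le j_O,\ h\sqsubseteq X\}$, where (7) gives the bound. Conditioning further on $O$ keeps a final segment of these indices. This can only lower the probability, since $A_j(h)$ increases with $j$.

*A comparison law.* Fix $t\in[u+B,v]$, and write $g=X_{\le t-B}$, $h=X_{\le t}$, $\ell=\ell_t$. Let $\mathsf P_t$ be the law of $(O,\Theta,g,h,\ell)$. Define $\mathsf Q_t$ as follows:

- Draw $(O,\Theta,g)$ as under $\mathsf P_t$.
- Extend $g$ to a string $h$ of length $t$ with probability $A^O(h)/A^O(g)$.
- Draw $\ell$ from its true conditional law given $(O,h)$. If $(O,h)$ has true probability zero, set $\ell=\log_2n$.

Let $E'$ be the event that $\ell<\log_2n$ and $2^{-\ell}P(h)\le4S_\Theta(h)/\zeta$. Then $\Pr(E_t)\le\mathsf P_t(E')+1/n$.

An index of level $\ell$ has $A_j(h)\le2^{-\ell}P(h)$. So (8), summed over the extensions $h$ of $g$, gives

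$$\mathsf Q_t(E'\mid O,\Theta,g)\ \le\ \frac4{\zeta A^O(g)}\sum_hS_\Theta(h)\ \le\ \frac{aM(g)}{A^O(g)},\qquad a=\frac{8B}\zeta.$$

Here we used $\sum_hS_\Theta(h)\le(B+1)M(g)$. Next, $A^O(g)\ge A_J(g)$, and (7) gives $\Pr(aM(g)/A_J(g)\ge y)\le a/y$. Therefore

$$\mathsf Q_t(E')\ \le\ \int_0^1\min\{1,a/y\}\,dy\ \le\ \frac1n+a\log n.$$

Apply the variational inequality $\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^f$ to the indicator of $E'$. It gives

$$\Pr(E_t)\ \le\ \mathrm{KL}(\mathsf P_t\|\mathsf Q_t)+2a\log n+3/n. \tag{9}$$

*The cost of the comparison.* For $s\in(u,v]$ let

$$e_s=\mathbb E\log\frac{\Pr(X_s\mid O,\Theta,X_{<s})}{A^O(X_s\mid X_{<s})}\ \ge\ 0.$$

By the chain rule,

$$\mathrm{KL}(\mathsf P_t\|\mathsf Q_t)=\sum_{s=t-B+1}^te_s+I(\Theta;\ell_t\mid O,X_{\le t})\ \le\sum_{s=t-B+1}^te_s+\Delta.$$

Moreover, $A^O(X_{\le u})\le P(X_{\le u})$, and $A^O(X_{\le v})$ is at least the probability of the pair $(O,X_{\le v})$. Telescoping therefore gives

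$$\sum_{s=u+1}^ve_s\ \le\ I(\Theta;X_{\le v}\mid O)+H(O\mid X_{\le u})\ \le\ \Delta+2\log n.$$

Bound $\Pr(E_t)$ by one for the first $B-1$ steps of the block, and by (9) for the others. The block contributes at most

$$B+B(\Delta+2\log n)+L(\Delta+2a\log n+3/n).$$

There are at most $2n/L$ blocks, so $\sum_t\Pr(E_t)=O(nB\log n/L+LK+na\log n)$. This is at most $T$ when $C_0$ is large, which is the required contradiction. □

#### 4.3.2. Universal bound on average error

By the drift lemma, frequent errors produce windows on which the teacher beats $M$ by a large factor. By local dominance, such windows are rare.

**Theorem 7 (Nearly linear sample complexity).** *For every universal $M$ and $\rho\in(0,1)$ there is a constant $C$ such that, for every teacher, every gate, and every $n\ge2$,*

$$\frac1n\sum_{t\le n}\mathbb E[\mathrm{Hel}_t]\ \le\ C\,\Big(\frac{K(\mu)}n\Big)^{(1-\rho)^2/3}\log^6n.$$

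*Proof.* Write $K=K(\mu)$. Since $\mathrm{Hel}_t\le2$, we may assume $K\le n$. Fix $\alpha\in(\rho,1)$, an integer $B\in[1,n]$, and $\Lambda\ge1$. Let $R_t=S_\mu(X_{\le t})/M(X_{\le t})$. Applying Lemma 6 to each realization of $X_{\le2n}$ gives

$$\frac1n\sum_{t\le2n}\Pr(R_t>\lambda)\ \le\ C\log^6n\,\Big(\min\{1,B/\lambda\}+\sqrt{BK/n}\Big). \tag{10}$$

Put $\phi_t=\mu(X_t\mid X_{<t})/M(X_t\mid X_{<t})$. Fix a start time $u$. Define $Y_u=1$ and

$$Y_t=\min\{\Lambda,\max\{1,Y_{t-1}\phi_t\}\}\qquad(u<t\le u+B).$$

By induction, both $Y_t$ and $Y_{t-1}\phi_t$ are at most $\max_{u\le s\le t}\phi_{s+1}\cdots\phi_t\le R_t$. Hence

$$\big(Y_{t-1}\min\{\phi_t,\Gamma\}\big)^\alpha\ \le\ Y_t^\alpha+(\Gamma\Lambda)^\alpha\,\mathbf 1\{R_t>\Lambda\}.$$

Take expectations, apply (4) with $Y_{t-1}\ge1$, and telescope:

$$(\alpha-\rho)\sum_{t=u+1}^{u+B}\mathbb E[\mathrm{Hel}_t]\ \le\ \mathbb E\min\{R_{u+B},\Lambda\}^\alpha+(\Gamma\Lambda)^\alpha\sum_{t=u+1}^{u+B}\Pr(R_t>\Lambda).$$

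Sum over $u=0,\dots,n-1$ and divide by $nB$. Every $t\in[B,n]$ is counted $B$ times on the left. On the right, use (10) and the identity $\mathbb E\min\{R,\Lambda\}^\alpha=\int_0^\Lambda\alpha\lambda^{\alpha-1}\Pr(R>\lambda)\,d\lambda$. We obtain

$$\frac1n\sum_{t\le n}\mathbb E[\mathrm{Hel}_t]\ \le\ \frac{2B}n+C\log^6n\,\Big(B^{\alpha-1}+\Lambda^\alpha\big(B/\Lambda+\sqrt{BK/n}\big)\Big).$$

Let $q=1/(1-\alpha)$ and $\delta=(K/n)^{1/(2q^2+q)}$. Take $B=\lceil\delta^{-q}\rceil$ and $\Lambda=\delta^{-q^2-q}$. Then $B^{\alpha-1}\le\delta$ and $\Lambda^\alpha=\delta^{1-q^2}$. Each of $B/n$, $B/\Lambda$ and $\sqrt{BK/n}$ is at most $2\delta^{q^2}$. So the right side is $O(\delta\log^6n)$. Finally, choose $\alpha$ close enough to $\rho$ that $2q^2+q\le3/(1-\rho)^2$. □

Thus any fixed average accuracy is reached in $K(\mu)\,\mathrm{polylog}\,K(\mu)$ steps. Up to the logarithms this is optimal for any learner, since a teacher may begin by writing a fixed string of about $K(\mu)$ randomly chosen bits.

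### 4.4. What interventions add

Bound (2) is logarithmic in the reciprocal of the teacher's weight, whatever the rest of the prior looks like. Conditioning has no such guarantee. In this subsection the teacher writes $0$ after every history and $\rho_t\equiv\rho$, so every nonzero token is a mistake.

**Theorem 8 (Exponential separation).** *Let $\rho\in(0,1)$ be rational, let $M_0$ be universal, and let $C\ge1$ be an integer. There is an enumerable mixture $N$ such that the evidential agent with the universal prior $M=\frac12(N+2^{-C}M_0)$ makes at least*

$$k=\Big\lfloor\tfrac15(1-\rho)^2\,2^{\rho(C-1)}\Big\rfloor$$

*mistakes with probability at least $\frac12$.*

The idea is to build an increasing family of measures $N_\theta$ whose derivative in $\theta$ is close to the law of the stream produced under the prior $N_\theta$. For most $\theta$, the prior $M_0$ is then unlikely to overtake $N_\theta$ on that stream.

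*Proof. Construction.* Put $\varepsilon=2^{-C}$, $q=1/(1-\rho)$, and $T=\lceil q/\varepsilon\rceil$. For $\theta\in[0,1]$ define

$$U_\theta(t)=(\theta^{1/q}-t/T)_+^q\quad(0\le t\le T),\qquad u_\theta(t)=U_\theta(t)-U_\theta(t+1)\quad(0\le t<T).$$

Then $\sum_tu_\theta(t)=\theta$ and $u_\theta(t)\le q/T\le\varepsilon$. For $\theta>0$, differentiation gives

$$Q_\theta(t):=\frac{\partial u_\theta(t)}{\partial\theta}=\theta^{-\rho}\big(U_\theta(t)^\rho-U_\theta(t+1)^\rho\big),$$

which is a probability vector on $\{0,\dots,T-1\}$.

For a string $h=0^{t_1}1\cdots0^{t_i}1$ with $0\le i\le k$ and all $t_l<T$, put $\overline N(h)=\prod_lu_1(t_l)$. Define $\theta_0=\theta$ and $\theta_l=u_{\theta_{l-1}}(t_l)/u_1(t_l)$. Let

$$N_\theta(h)=\overline N(h)\,\theta_i,\qquad N_\theta(h0^t)=\overline N(h)\,U_{\theta_i}(t)\quad(i<k,\ t\le T).$$

After the $k$-th one, $N_\theta$ writes zeros forever. This defines a measure of mass $\theta$ that is computable from $\theta$ and nondecreasing in $\theta$.

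*One block of the actual process.* Consider the prior $M=\frac12(N_\theta+\varepsilon M_0)$ at such a string $h$ with $i<k$. Put $e=\varepsilon M_0(h)/\overline N(h)$, and write $U,u,Q$ for the functions with parameter $\theta_i>0$. By (1) and the inequality $1-\rho+\rho y\ge y^\rho$, the next block is $0^t1$ with probability at least

$$\rho\,M(h)^{-\rho}M(h0^t)^{\rho-1}M(h0^t1)\ \ge\ \rho\,(\theta_i+e)^{-\rho}\,(U(t)+e)^{\rho-1}\,u(t).$$

If $U(t+1)>0$, concavity gives $Q(t)\le\rho\,\theta_i^{-\rho}U(t+1)^{\rho-1}u(t)$. Also $\theta_i/(\theta_i+e)\ge U(t+1)/(U(t)+e)$. So in all cases the probability is at least

$$Q(t)\,\frac{U(t+1)}{U(t)+e}\ \ge\ Q(t)(1-\omega),\qquad \omega=\min\Big\{1,\frac{e+\varepsilon}{U(t)}\Big\}.$$

Now run the ideal chain $t_l\sim Q_{\theta_{l-1}}$ from $\theta_0=\theta$. Let $\omega_l$ be the value of $\omega$ in block $l$, and put $g(\theta)=\mathbb E\sum_{l\le k}\omega_l$. The actual process completes $k$ blocks with probability at least $\mathbb E\prod_l(1-\omega_l)\ge1-g(\theta)$.

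*Averaging over $\theta$.* Let $\theta_0$ be uniform on $[0,1]$. Since $Q_\theta(t)$ is the derivative of $u_\theta(t)$, we have $\Pr(t_1=t,\ \theta_1\le y)=y\,u_1(t)$. By induction, after $i$ blocks the string $h$ has law $\overline N$, and $\theta_i$ is uniform and independent of $h$. The possible strings $h$ form an antichain, so $\mathbb Ee\le\varepsilon$.

Under $Q$, the event $U(t)\le y$ has probability at most $(y/\theta_i)^\rho$. Integrating this tail gives $\mathbb E[\omega\mid h,\theta_i]\le q\,((e+\varepsilon)/\theta_i)^\rho$. By independence and Jensen's inequality, $\mathbb E\omega\le q^2(2\varepsilon)^\rho$. Hence $\int_0^1g\le\frac15$.

*An enumerable choice of $\theta$.* The function $g$ is a finite sum over paths. A path contributes only when all its values $U_{\theta_{l-1}}(t_l)$ are positive. This condition is semidecidable, and the contribution is then lower semicomputable. Thus $\{g>\frac12\}$ is effectively open, and it has measure at most $\frac25$.

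Its complement in $[\frac12,1]$ is nonempty and effectively closed. The least point $\theta^*$ of that set is the limit of a computable nondecreasing sequence of rationals. So $N=N_{\theta^*}$ is an enumerable mixture, and $g(\theta^*)\le\frac12$. □

If $M_0$ is the mixture of [12], then $M$ is a mixture over the same class, and (2) bounds the intervening agent's expected mistakes by $O(C)$. For this $M$, Lemma 2 holds with $\kappa=2^{C+O(\log C)}$. So the dependence on $\kappa$ in Theorem 4 must be a power, and the best possible exponent lies between $\rho$ and $r$.

Bound (2) also holds for arbitrary positive weights. Theorem 4 does not.

**Proposition 9 (Dominance is not enough).** *Let $\mathcal X=\mathbb N$ and $\rho\in(0,1)$. For every positive semimeasure $M_0$ there is a countable mixture $N$ of computable probability measures such that the evidential agent with prior $\frac12(M_0+N)$ makes infinitely many mistakes with positive probability.*

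*Proof.* Put $\mathcal T_t=\prod_{s\le t}\{0,1,z_s\}$, where the tokens $z_t\ge2$ are chosen inductively so that $M_0(hz_t)\le6^{-4t}$ for all $h\in\mathcal T_{t-1}$. Let $N$ draw $n\ge0$ with probability $2^{-n-1}$, write a uniform element of $\mathcal T_n$, and then write ones. For each fixed $n$ this is a computable measure. For $h\in\mathcal T_s$ we have $N(h)\ge6^{-s}$, with equality if $h$ does not end in $1$.

Call $t$ *good* if $X_{\le t}\in\mathcal T_t$ and $X_t=z_t$. After a good time $t$, every extension $h\in\mathcal T_s$ with $s\le3t$ satisfies $M_0(h)\le6^{-t}N(h)$. At such a history, the next token leaves $\mathcal T$ with probability at most $6^{-t}$. Within the same range, each pair of steps produces $0$ followed by the current $z$-token with probability at least $\rho(1-\rho)/12$. So another good time follows, except with probability at most

$$2t\,6^{-t}+\big(1-\rho(1-\rho)/12\big)^t.$$

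These bounds sum to less than one over $t\ge t_0$ when $t_0$ is large. The time $t_0$ is good with positive probability, so with positive probability there are infinitely many good times. □

## 5. Discussion

**Where the correction comes from.** The intervening agent protects the true hypothesis by declining to test it on the agent's own tokens. The evidential agent may refute the true hypothesis. Its prior, however, contains descriptions of the form "the mixture produced this prefix, and the teacher took over afterwards." Lemma 2 shows that their cost grows only logarithmically with the number of records. Such descriptions exist because the prior is enumerable and can therefore refer to itself.

**The role of the intervention rule.** With a random gate and a universal prior, the rule is not needed for finite divergence, finitely many mistakes, or nearly linear sample complexity. It does provide a bound that holds for arbitrary weights and depends on them only logarithmically.

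**Scope.** The gate probabilities must stay bounded away from one, so slots that the agent is certain to fill are not covered. The gate does not see the current token, and the teacher depends only on the visible stream. Our tokens are self-delimiting, whereas [12] also allows boundaries defined by the gate. Like the agent of [12], ours is not computable.

**What remains open.** We have not closed the gap between the exponents $\rho$ and $r$, and we do not claim that the exponent in Theorem 7 is optimal. Theorem 8 varies the prior. For one fixed universal prior, we do not know whether the total divergence is polynomial in $K(\mu)$.

## 6. Related work

**Interventions and imitation.** The intervention rule comes from the Bayesian control rule of Ortega and Braun [13]. Ortega et al. [14] describe the delusions that arise without it in finite latent-variable models. The random gate and the counterfactual target are from [12]. Cohen, Hutter and Nanda [5] analyze a Bayesian imitator that queries a demonstrator and keeps a record of its queries. The positive results in these works use knowledge of who produced each action.

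**Joint universal models.** Wyeth and Hutter [18] study a Solomonoff predictor that conditions on actions, treating those actions as adversarial. They build on the selected-bit results of Lattimore, Hutter and Gavane [7], which Bauwens and Kuznetsov [3] make quantitative. The positive results there concern deterministic patterns and normalized predictions, and the total error can be infinite [3]. Here the actions are sampled from the predictor. We obtain finite total KL divergence for stochastic teachers, with or without normalization. Reflective oracles [10] offer another approach, which enlarges the hypothesis class until it contains the agent. We keep the ordinary class.

**Learning from self-generated data.** Model collapse was documented by Shumailov et al. [15]. Barzilai and Shamir [2] give conditions under which iterated maximum likelihood avoids it, and examples where it does not. Bakshi and Chakraborty [1] study contaminated training in a simplified next-token model. The closest protocol is that of Turgeman and Tirer [17], who pool unlabelled real and generated samples and prove consistency of Gaussian estimation for every fixed positive fraction of real data. Our results cover all computable sources with arbitrary dependence on history, and allow the fraction to be chosen adaptively.

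**Sources of the techniques.** Lemma 2 adapts the savings idea used to compare notions of randomness deficiency [4, 11]. The usual version charges for the size of the deficiency. Ours charges for the number of records, which is what allows zero and arbitrarily small teacher probabilities. The request-granting construction in Lemma 6 is a standard enumeration game, of the kind used in [3]; the new part is its information-theoretic analysis. Theorem 8 borrows the leftmost-point device from Hutter and Muchnik [6], and the use of an adversarial component in a universal prior from Leike and Hutter [8].

## 7. Conclusion

A universal predictor can imitate any computable teacher while treating its own output as evidence. It is enough that, at each step, the teacher has a chance of writing that is bounded away from zero. The predictor's total expected error is then finite, and it becomes accurate on average after a number of steps nearly linear in the teacher's description length. Treating actions as interventions can reduce the number of mistakes exponentially, but in this protocol convergence does not depend on it.

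## References

[1] S. Bakshi and S. Chakraborty. From collapse to improvement: Statistical perspectives on the evolutionary dynamics of iterative training on contaminated sources. arXiv:2602.10531, 2026.

[2] D. Barzilai and O. Shamir. When models don't collapse: On the consistency of iterative MLE. arXiv:2505.19046, 2025.

[3] B. Bauwens and G. Kuznetsov. Solomonoff induction of selected bits and online classification. arXiv:2610.18632, 2026.

[4] L. Bienvenu, P. Gács, M. Hoyrup, C. Rojas, and A. Shen. Algorithmic tests and randomness with respect to a class of measures. arXiv:1103.1529, 2011.

[5] M. K. Cohen, M. Hutter, and N. Nanda. Fully general online imitation learning. *Journal of Machine Learning Research*, 23, 2022.

[6] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382(3):247–261, 2007.

[7] T. Lattimore, M. Hutter, and V. Gavane. Universal prediction of selected bits. In *Algorithmic Learning Theory*, pages 262–276, 2011.

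[8] J. Leike and M. Hutter. Bad universal priors and notions of optimality. In *Conference on Learning Theory*, 2015.

[9] M. Li and P. M. B. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications*. Springer, 4th edition, 2019.

[10] J. Leike, J. Taylor, and B. Fallenstein. A formal solution to the grain of truth problem. In *Uncertainty in Artificial Intelligence*, pages 427–436, 2016.

[11] G. Novikov. Relations between randomness deficiencies. arXiv:1608.08246, 2016.

[12] P. A. Ortega. Universal artificial intelligence as imitation. Manuscript, Daios Technologies.

[13] P. A. Ortega and D. A. Braun. A minimum relative entropy principle for learning and acting. *Journal of Artificial Intelligence Research*, 38:475–511, 2010.

[14] P. A. Ortega, M. Kunesch, G. Delétang, T. Genewein, J. Grau-Moya, et al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.

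[15] I. Shumailov, Z. Shumaylov, Y. Zhao, N. Papernot, R. Anderson, and Y. Gal. AI models collapse when trained on recursively generated data. *Nature*, 631:755–759, 2024.

[16] R. J. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24(4):422–432, 1978.

[17] R. Turgeman and T. Tirer. Model collapse is avoidable even as real data vanishes: A sharp criterion for iterative Gaussian estimation. arXiv:2611.00259, 2026.

[18] C. Wyeth and M. Hutter. Formalizing embeddedness failures in universal artificial intelligence. arXiv:2505.17882, 2025.
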